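# Condensation of Controllability Scores for the Heat Equation in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS) of an infinite-dimensional system are input weights that optimize the $n$ largest eigenvalues of the controllability Gramian. We determine which places these scores select for the Dirichlet heat equation on a bounded domain. The nodes are the cells of a cubic mesh in a control region away from the boundary, $n$ is fixed, and the mesh size $h$ tends to zero. In dimension two, every score gives weight exactly one to a single cell once the mesh is fine enough. In dimension $d\ge3$, every score is then supported on a cluster of diameter $O(h)$ with at least $c_dn$ cells. In both cases, the limit points minimize a function that depends neither on $n$ nor on the choice of score. For $d\ge 3$, this function is an explicit integral of the squared heat kernel, and it is strictly convex if the domain is convex. In dimension one, condensation fails for all large $n$.

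## 1. Introduction

### 1.1. Background

Controllability scores rank the nodes of a linear system by distributing a unit input budget so that the system becomes as easy to control as possible. Sato and Terasaki [16] introduced two versions: VCS maximizes the determinant of the controllability Gramian, and AECS minimizes the trace of its inverse. In finite dimensions both problems are convex, and they correspond to D- and A-optimal experimental design [14]. If the system matrix is symmetric, VCS is uniform [15].

Nakabe and Sato [11] extended the scores to Hilbert spaces. Since the Gramian is then compact, they retain only its $n$ largest eigenvalues, and convexity is lost in general. They prove existence when the weights are dominated by a summable sequence. They prove uniqueness when finitely many node Gramians commute and act on a common $n$-dimensional subspace. Their motivating nodes are localized heat sources. However, they compute the scores only for Fourier modes, and they observe that the outcome is hard to interpret.

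Inoue and Sato [7] later recovered convexity by fixing finitely many actuators and outputs, and studied the convergence of the resulting scores when the equation is discretized. Their candidate actuators do not change with the mesh. Optimal actuators for the heat equation under other criteria are studied, for example, in [13, 17].

To our knowledge, the following question has not been addressed: *if a conducting body is divided into small cells, which places do VCS and AECS single out?* One might expect an importance density in the limit. Since $n$ independent directions are rewarded, one might instead expect $n$ separated sites. Both expectations fail in dimension two and higher.

### 1.2. Contribution

We fix $n$, keep the cells at a positive distance from the boundary, and let the mesh size $h$ tend to zero. The following statements hold for every optimal solution of either problem.

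1. For $d=2$ and small $h$, one cell has score $1$ and all others have score $0$ (Theorem 3.5).
2. For $d\ge3$ and small $h$, the cells with positive score form a cluster of diameter $O(h)$. Their number is at least $c_dn$, where $c_d>0$ depends only on $d$ (Theorem 3.9).
3. For $d\ge2$, every limit point minimizes a function $\mathcal R_\Omega$ determined by the domain alone (Theorem 3.11). For $d\geq3$, in terms of the Dirichlet heat kernel $G_\Omega$,
$$\mathcal R_\Omega(x)=\int_0^\infty\big[(4\pi t)^{-d}-G_\Omega(t,x,x)^2\big]\,dt .$$
4. If $d\geq3$ and $\Omega$ is convex, $\mathcal R_\Omega$ has a unique minimizer. When the control region contains it, VCS and AECS both converge to that point (Theorem 3.13). No commutativity is needed.
5. For $d=1$ and large $n$, the scores do not condense to a point (Proposition 3.14).

For $n=1$, some single cell is optimal simply because the largest eigenvalue is convex in the weights. For $n\ge2$, moving weight has two competing second-order effects: a loss inside the leading eigenspace, and a gain from coupling to the discarded eigenvectors. We show that the gain dominates for any two cells of a planar score, and for distant clusters when $d\ge3$.

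Several of our tools have precedents. For $d\ge3$ we use concentration-compactness [10], following the scheme of bubble decomposition and binding that Frank, Gontier and Lewin [6] used for finite-rank Lieb–Thirring inequalities. Our binding mechanism resembles the van der Waals attraction in [9]. In the plane, the analysis of one cell adapts the classical asymptotics of truncated convolution operators and of the Hilbert matrix [5, 18], with the extrapolation length of transport theory supplying the next term. The convexity argument follows ideas of Borell [2, 3]; see [4] for the corresponding result on the Robin function.

### 1.3. Outline

Section 2 recalls the scores and collects heat kernel estimates. Section 3 derives optimality conditions, proves condensation, identifies the limit, and treats dimension one. Section 4 lists the questions that remain. The proof of Theorem 3.11 is in Appendix A.

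## 2. Preliminaries

### 2.1. Notation

Hilbert spaces are real. For a compact operator $T\ge0$, its eigenvalues, with multiplicity, are $\mu_1(T)\ge\mu_2(T)\ge\cdots$. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. The set of probability vectors on a countable set $\Lambda$ is $\mathcal P(\Lambda)$. The letters $c,C$ denote positive constants that do not depend on the mesh size or on the cells under consideration.

We write $G_0(t,x,y)=(4\pi t)^{-d/2}e^{-|x-y|^2/4t}$. The Dirichlet heat kernel of a bounded open set $\Omega\subset\mathbb R^d$ is $G_\Omega$.

### 2.2. Controllability scores for infinite-dimensional systems

Let $A$ generate an exponentially stable semigroup, and let $\{e_i\}_{i\in\Lambda}$ be an orthonormal system of nodes. The Gramian of $\dot x=Ax+\sum_i\sqrt{p_i}\,u_ie_i$ is
$$W(p)=\sum_ip_iW_i,\qquad W_i=\int_0^\infty e_i(t)\otimes e_i(t)\,dt,\qquad e_i(t):=e^{tA}e_i .$$
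For $n\in\mathbb N$, put
$$F(T)=\sum_{k=1}^n\Phi(\mu_k(T)),\qquad \Phi(\mu)=-\log\mu\quad\text{or}\quad\Phi(\mu)=1/\mu,$$
with $\Phi(0)=+\infty$. Following [11], a minimizer of $F(W(p))$ on $\mathcal P(\Lambda)$ is a VCS in the first case and an AECS in the second. The word *score* refers to any minimizer in either case.

### 2.3. Heat kernel estimates

**Lemma 2.1.** *We have $0\le G_\Omega\le G_0$ and $G_\Omega\le Ct^{-d/2}e^{-ct}$. For a compact set $\mathcal K\subset\Omega$, there is $c_0\in(0,1/16]$ such that, for $x,y\in\mathcal K$ and $t>0$,*
$$(G_0-G_\Omega)(t,x,y)\le C\theta(t),\qquad\theta(t):=t^{-d/2}e^{-c_0/t},\tag{2.1}$$
$$|\nabla_xG_\Omega(t,x,y)|\le Ct^{-(d+1)/2},\qquad\|\nabla_xG_\Omega(t,x,\cdot)\|_{L^2}\le Ct^{-(d+2)/4}.\tag{2.2}$$

*Proof.* The first two bounds follow from domain monotonicity, the semigroup property and the spectral gap. Let $\delta=\operatorname{dist}(\mathcal K,\partial\Omega)$. The maximum principle gives $G_0-G_\Omega\le\sup_{s\le t}(4\pi s)^{-d/2}e^{-\delta^2/4s}$. Together with $G_0-G_\Omega\le G_0$, this proves (2.1).

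For (2.2), use the interior gradient estimate for the heat equation on cylinders of radius $\frac12\min\{\sqrt t,\delta\}$. Apply it to $G_\Omega(\cdot,\cdot,y)$ and to the solution with initial value $z\in L^2$, which is bounded by $Ct^{-d/4}e^{-ct}\|z\|$. ∎

## 3. Controllability scores for cell nodes

### 3.1. Optimization problems for VCS and AECS

The following assumption is in force for the rest of the paper.

**Assumption 3.1.** The set $\Omega\subset\mathbb R^d$ is bounded, open and connected, and $A$ is its Dirichlet Laplacian. The control region $\omega$ is nonempty and open, with $\overline\omega\subset\Omega$. The integer $n$ is fixed as $h\to0$.

Let $Q_i=i+(-\frac12,\frac12)^d$ and $I_h=\{i\in\mathbb Z^d: hi\in\omega\}$. For small $h$, the nodes $e_i=h^{-d/2}\mathbf 1_{hQ_i}$, $i\in I_h$, are orthonormal in $L^2(\Omega)$. We study
$$\boxed{\ \text{minimize}\quad F(W(p))\qquad\text{subject to}\quad p\in\mathcal P(I_h)\ }\tag{3.1}$$
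and associate with $p$ the measure $\nu_p=\sum_ip_i\delta_{hi}$.

Each $W_i$ has infinite rank. Otherwise the orbit $e_i(t)$ would span a finite-dimensional space, and the discontinuous function $e_i$ would be a finite sum of eigenfunctions. By continuity of the eigenvalues, (3.1) therefore has a solution with finite value.

Dilation by $1/h$ multiplies all Gramians by $h^{-2}$, up to unitary equivalence, and does not change the scores. **For $d\ge2$ we therefore let $A$ be the Dirichlet Laplacian on $h^{-1}\Omega$, with nodes $e_i=\mathbf 1_{Q_i}$.** Functions are extended by zero. A superscript $0$ marks the corresponding object for the Laplacian on $\mathbb R^d$.

Define $(O_iz)(t)=\langle z,e_i(t)\rangle$, so that $W_i=O_i^*O_i$. The operator $\Gamma_{ij}=O_iO_j^*$ on $L^2(0,\infty)$ has kernel $\kappa_{ij}(t+s)$, where $\kappa_{ij}(t)=\langle e_i(t),e_j\rangle$. The block operator $\Gamma(p)=(\sqrt{p_ip_j}\,\Gamma_{ij})$ has the same nonzero eigenvalues as $W(p)$. Lemma 2.1, applied to a compact neighborhood $\mathcal K$ of $\overline\omega$, gives
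$$0\le\kappa_{ij}\le\kappa^0_{ij}\le\min\{1,(4\pi t)^{-d/2}\},\qquad\kappa^0_{ij}-\kappa_{ij}\le Ch^d\theta(h^2t).\tag{3.2}$$
The formula for $G_0$ gives
$$\kappa_{ij}^0(t)\le CR^{-d}\theta(t/R^2)\qquad\text{if }|i-j|\ge R\ge2\sqrt d.\tag{3.3}$$

The next lemma separates the two second-order effects described in Section 1.2.

**Lemma 3.2.** *Let $T\ge0$ be compact, with $0<\alpha\le\mu_n(T)\le\mu_1(T)\le\beta$. Let $z_1,\dots,z_n$ be orthonormal eigenvectors for $\mu_k=\mu_k(T)$, and let $P$ be the projection onto their span. If $E$ is compact, $T+E\ge0$ and $\|E\|\le\alpha/2$, then*
$$F(T+E)\le F(T)+\sum_{k=1}^n\Phi'(\mu_k)\langle Ez_k,z_k\rangle+C\|PEP\|^2-c\|EP\|^2,$$
*where $c$ and $C$ depend only on $n,\alpha,\beta$.*

*Proof.* Put $T'=T+E$, and let $\nu_1\ge\dots\ge\nu_n\ge\alpha/2$ be the eigenvalues of its compression to $\operatorname{ran}P$. Taylor's formula for $-\log\det$, or for the trace of the inverse, gives
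$$\sum_k\Phi(\nu_k)\le F(T)+\sum_k\Phi'(\mu_k)\langle Ez_k,z_k\rangle+C\|PEP\|^2.$$

Let $\gamma=\|(I-P)EP\|=\langle T'v,w\rangle$, with unit vectors $v\in\operatorname{ran}P$ and $w\perp\operatorname{ran}P$. The larger eigenvalue $\lambda$ of the compression of $T'$ to $\operatorname{span}\{v,w\}$ satisfies
$$(\lambda-\langle T'v,v\rangle)(\lambda-\langle T'w,w\rangle)=\gamma^2 .$$
Hence $\lambda\ge\langle T'v,v\rangle+\gamma^2/(2\beta)$. Complete $v$ to an orthonormal basis of $\operatorname{ran}P$, and replace $v$ by the eigenvector for $\lambda$. Ky Fan's maximum principle yields
$$\sum_{k\le n}(\mu_k(T')-\nu_k)\ge\gamma^2/(2\beta).$$
Each term is nonnegative by the max-min principle. Since $\Phi'\le\Phi'(2\beta)<0$ on $(0,2\beta]$, we obtain $F(T')\le\sum_k\Phi(\nu_k)-c\gamma^2$. Finally, $\gamma^2\ge\|EP\|^2-\|PEP\|^2$. ∎

**Corollary 3.3.** *Let $\{W_i\}_{i\in\Lambda}$ be a bounded family of compact nonnegative operators, and let $p$ minimize $F(W(p))$ on $\mathcal P(\Lambda)$. Use the notation of Lemma 3.2 with $T=W(p)$. For $i,j\in\operatorname{supp}p$,*
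$$\sum_{k=1}^n\Phi'(\mu_k)\langle W_jz_k,z_k\rangle=\sum_{k=1}^n\Phi'(\mu_k)\mu_k,\tag{3.4}$$
$$\|(W_j-W_i)P\|\le C(n,\alpha,\beta)\,\|P(W_j-W_i)P\|.\tag{3.5}$$

*Proof.* Take $E=s(W_j-W_i)$ for small $s$ of both signs. The linear term must vanish, and averaging over $i$ with weights $p_i$ gives (3.4). The quadratic term must be nonnegative, which gives (3.5). ∎

### 3.2. Condensation of VCS and AECS in the plane

Let $d=2$ and $\ell=2\log(1/h)$. The function
$$m(u)=\frac1{2\pi\cosh(u/2)}$$
is a probability density with Fourier transform $\operatorname{sech}(\pi\xi)$. For a symmetric function $\sigma:\mathbb R^2\to[0,1]$, let $K_\sigma$ be the operator with kernel $m(u-v)\sigma(u,v)$. Thus $K_1$ is convolution with $m$. We have
$$\langle(I-K_\sigma)f,f\rangle=\frac12\iint m(u-v)\Big[\sigma\,(f(u)-f(v))^2+(1-\sigma)\big(f(u)^2+f(v)^2\big)\Big]du\,dv.\tag{3.6}$$
The bracket is at least $\frac12(f(u)-f(v))^2$.

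The unitary substitution $f(u)=e^{u/2}\phi(e^u)$ turns $4\Gamma_{jj}$ into $K_{\sigma_j}$, where
$$\sigma_j(u,v)=q_j(e^u+e^v),\qquad q_j(t)=4\pi t\,\kappa_{jj}(t).$$
By Lemma 2.1 and (3.2),
$$0\le q_j(t)\le\min\{1,\,4\pi t,\,Ce^{-ch^2t}\},\qquad1-q_j(t)\le C(t^{-1}+h^2t).\tag{3.7}$$
In particular, $\|W_j\|\le\frac14$. We first show that a single cell has arbitrarily many eigenvalues near this bound.

**Lemma 3.4.** *Fix $k$, and let $j=j(h)\in I_h$ be arbitrary. As $h\to0$,*
$$\ell^2\big(1-4\mu_k(W_j)\big)\to\pi^4k^2/2 .$$
*If $\phi_k$ is a corresponding unit eigenfunction of $\Gamma_{jj}$, with a suitable sign, then*
$$g_k(x):=\ell^{1/2}e^{\ell x/2}\phi_k(e^{\ell x})\to\sqrt2\sin(k\pi x)\mathbf 1_{(0,1)}(x)\qquad\text{in }L^2(\mathbb R).$$

*Proof.* Write $H=\ell^2(I-K_{\sigma_j})$ in the variable $x=u/\ell$. Let $\chi$ be smooth and supported in $[2\varepsilon,1-2\varepsilon]$. If $v/\ell\in\operatorname{supp}\chi$ and $|u-v|\le\varepsilon\ell$, then $1-\sigma_j\le Ce^{-\varepsilon\ell}$ by (3.7). The mass of $m$ outside $[-\varepsilon\ell,\varepsilon\ell]$ is also exponentially small. Hence $(K_1-K_{\sigma_j})\chi$ is exponentially small in $L^2$, and the Fourier transform gives
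$$H\chi\to-\tfrac{\pi^2}2\chi''\quad\text{in }L^2.\tag{3.8}$$
The min-max principle now yields $\limsup\ell^2(1-4\mu_k(W_j))\le\pi^4k^2/2$.

Thus $\langle Hg_k,g_k\rangle\le C$, and (3.6) implies $\int\min\{\xi^2,\ell^2\}|\hat g_k|^2d\xi\le C$. For small $h$, (3.7) shows that $\sigma_j(u,v)\le\frac12$ whenever $v\le u$ and $u/\ell\notin[-\varepsilon,1+\varepsilon]$. By (3.6), the integral of $g_k^2$ outside $[-\varepsilon,1+\varepsilon]$ is therefore $O(\ell^{-2})$.

The Kolmogorov–Riesz theorem gives $L^2$ convergence along subsequences. Each limit lies in $H^1(\mathbb R)$ and vanishes outside $[0,1]$. By (3.8), the limits of $g_1,\dots,g_k$ are orthonormal Dirichlet eigenfunctions of $-\frac{\pi^2}2\partial_x^2$ on $(0,1)$, and their eigenvalues are the limits of those of $H$. The upper bounds and induction on $k$ identify them. ∎

**Theorem 3.5.** *Let $d=2$, and suppose that Assumption 3.1 holds. For all sufficiently small $h$, every VCS and every AECS is supported on exactly one cell.*

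*Proof.* Suppose that, along a sequence $h\to0$, a score $p$ has distinct points $i,j$ in its support. Use the notation of Corollary 3.3, and put $E=W_j-W_i$. Since $W(p)$ has a nonnegative kernel, we may choose $z_1\ge0$. We shall contradict (3.5).

*Step 1: the leading eigenspace is close to that of one cell.* We have $\mu_k\le\frac14$ and $F(W(p))\le F(W_j)$. Hence $\mu_k\to\frac14$ for $k\le n$, and linearizing $\Phi$ at $\frac14$ gives
$$\sum_{k\le n}(1-4\mu_k)\le(1+o(1))\sum_{k\le n}(1-4\mu_k(W_j)).$$
By (3.4),
$$\sum_k|\Phi'(\mu_k)|\langle(I-4W_j)z_k,z_k\rangle=\sum_k|\Phi'(\mu_k)|(1-4\mu_k).$$
All terms are nonnegative, and all the weights tend to $|\Phi'(\frac14)|$. Therefore
$$\operatorname{tr}(W_jP)\ge\sum_{k\le n}\mu_k(W_j)-o(\ell^{-2}).$$

Let $\Pi_j$ project onto the first $n$ eigenvectors of $W_j$. Expansion in an eigenbasis gives
$$\operatorname{tr}(W_jP)\le\sum_{k\le n}\mu_k(W_j)-\big(\mu_n(W_j)-\mu_{n+1}(W_j)\big)\|(I-\Pi_j)P\|_{HS}^2.$$
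The gap is at least $c\ell^{-2}$ by Lemma 3.4. Thus $\|(I-\Pi_j)P\|\to0$, and the same holds for $i$. Consequently, uniformly over unit vectors $z\in\operatorname{ran}P$,
$$z=2O_j^*\phi+o(1),\qquad2O_jz=\phi+o(1),$$
for some unit vector $\phi\in\operatorname{span}\{\phi_1,\dots,\phi_n\}$.

Fix $\varepsilon\in(0,\frac18)$ and put $S=e^{\varepsilon\ell}=h^{-2\varepsilon}$. A nonzero sine polynomial does not vanish identically on $(0,\varepsilon)$. Lemma 3.4 therefore gives, for small $h$,
$$\int_0^S(O_jz)^2\,dt\ge c_\varepsilon>0.\tag{3.9}$$
It also gives $\int_0^{S^2}\phi^2dt\le5n\varepsilon$. The remaining part of $\phi$ contributes $e^{S^2A}\,2O_j^*\phi(\cdot+S^2)$ to $z$. Since $\|2O_j^*\|\le1$ and $\|(I-e^{SA})e^{S^2A}\|\le1/S$, we obtain
$$\|(I-e^{SA})P\|\le\sqrt{5n\varepsilon}+o(1).\tag{3.10}$$

*Step 2: the two cells are close.* By Step 1, $z_1=4W_iz_1+o(1)$, so $O_jz_1=4\Gamma_{ji}O_iz_1+o(1)$. If $|i-j|\ge S$, then (3.3) gives
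$$\|\mathbf 1_{(0,S)}\Gamma_{ji}\|_{HS}^2\le S\int_0^\infty\kappa_{ji}^2\,dt\le C/S.$$
This contradicts (3.9) for small $h$. Since $\varepsilon$ is arbitrary, $|i-j|\le h^{-o(1)}$.

*Step 3: a lower bound for $\|EP\|$.* The functions $u_i=O_iz_1$ and $u_j=O_jz_1$ take values in $[0,1]$ and are bounded in $L^2$. Moreover,
$$\langle Ez_1,e_j-e_i\rangle=\int_0^\infty\big[u_j(\kappa_{jj}-\kappa_{ij})+u_i(\kappa_{ii}-\kappa_{ij})\big]dt.$$
Replacing $\kappa$ by $\kappa^0$ changes this by $O(h)$, by (3.2) and the Cauchy–Schwarz inequality. We have $\kappa^0_{ii}=\kappa^0_{jj}$ and
$$\kappa^0_{jj}(t)-\kappa^0_{ij}(t)=\frac1{4\pi^2}\int e^{-t|\xi|^2}|\widehat{\mathbf 1}_{Q_0}(\xi)|^2\big(1-\cos(\xi\cdot(i-j))\big)d\xi\ge\frac c{(1+t)^2}.$$
The last bound follows by restricting to $|\xi|\le(1+t)^{-1/2}$ and using $|i-j|\ge1$. Since $u_j\ge u_j^2$, (3.9) gives $\|EP\|\ge c\,c_\varepsilon S^{-2}-Ch$. As $\varepsilon$ is arbitrary, $\|EP\|\ge h^{o(1)}$.

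*Step 4: an upper bound for $\|PEP\|$.* By Step 2, segments joining $Q_i$ to $Q_j$ lie in $h^{-1}\mathcal K$. The scale-invariant estimate (2.2), together with (3.2), gives
$$\|e_i(t)-e_j(t)\|\le C|i-j|(1+t)^{-1},\qquad\|e_i(t)\|+\|e_j(t)\|\le C(1+t)^{-1/2}.$$
Since $e^{SA}E=\int_0^\infty[e_j(t+S)\otimes e_j(t)-e_i(t+S)\otimes e_i(t)]\,dt$, it follows that
$$\|e^{SA}E\|\le C|i-j|\int_0^\infty\Big[\frac1{(t+S)(1+t)^{1/2}}+\frac1{(t+S)^{1/2}(1+t)}\Big]dt\le C|i-j|S^{-1/4}.$$
For fixed $\varepsilon$, this is $o(\|EP\|)$ by Steps 2 and 3. By (3.10),
$$\|PEP\|\le\|(I-e^{SA})P\|\,\|EP\|+\|e^{SA}E\|\le\big(\sqrt{5n\varepsilon}+o(1)\big)\|EP\|.$$
For small $\varepsilon$, this contradicts (3.5) with $\alpha=\frac18$ and $\beta=\frac14$. ∎

### 3.3. Condensation of VCS and AECS in dimension three and higher

Let $d\ge3$. The whole-space Gramians $W_j^0$ now have finite trace $\int_0^\infty\kappa_{jj}^0(2t)\,dt$. We compare (3.1) with
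$$\boxed{\ \text{minimize}\quad F(W^0(p))\qquad\text{subject to}\quad p\in\mathcal P(\mathbb Z^d)\ }\tag{3.11}$$
whose infimum we denote by $F_*$.

**Lemma 3.6.** *The following hold.*

*(a) $\sup_{j\in I_h}\|W_j-W_j^0\|\to0$ as $h\to0$.*

*(b) $\|W^0(p)\|\le C\|p\|_{\ell^{d/2}}$ for summable $p\ge0$.*

*(c) $\|\Gamma^0_{ij}\|\to0$ as $|i-j|\to\infty$, and $W_j^0\to0$ strongly as $|j|\to\infty$.*

*Proof.* (a) Since $0\le e_j(t)\le e_j^0(t)$ pointwise, (3.2) gives
$$\|O_j^0-O_j\|_{HS}^2\le\int_0^\infty(\kappa^0_{jj}-\kappa_{jj})(2t)\,dt\le Ch^{d-2}.$$

(b) Let $U=e^{t\Delta}z$. The Hölder and Sobolev inequalities give
$$\sum_ip_i\langle U,e_i\rangle^2\le\sum_ip_i\int_{Q_i}U^2\le C\|p\|_{\ell^{d/2}}\|\nabla U\|^2.$$
Integrate in $t$, using $\int_0^\infty\|\nabla U\|^2dt=\frac12\|z\|^2$.

(c) By (3.3), $\|\Gamma^0_{ij}\|_{HS}^2\le C|i-j|^{4-2d}$ for large $|i-j|$. The operators $W^0_j$ are translates of one compact operator, and translations tend weakly to zero. ∎

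**Lemma 3.7.** *Let $\Lambda$ be finite. Consider an operator on $L^2((0,\infty);\mathbb R^\Lambda)$ whose kernel is bounded by $C_0(1+t+s)^{-d/2}$. Every unit eigenfunction $\phi$ with eigenvalue at least $\alpha>0$ satisfies*
$$|\phi(t)|\le C(1+t)^{-d/2},$$
*where $C$ depends only on $C_0,\alpha,d,|\Lambda|$. The convolution $|\phi|*|\phi'|$ of two such functions satisfies a bound of the same form.*

*Proof.* The eigenvalue equation and the Cauchy–Schwarz inequality give $|\phi(t)|\le C(1+t)^{-1}$. Insert this into the equation, bounding the kernel by $C_0(1+t)^{-5/4}(1+s)^{-1/4}$. This gives $|\phi(t)|\le C(1+t)^{-5/4}$, so $\|\phi\|_{L^1}\le C$. A third use of the equation proves the first claim. For the convolution, split the integral at $t/2$. ∎

**Proposition 3.8.** *Every minimizing sequence for (3.11) has a subsequence that converges in $\ell^1$, after translations, to a minimizer. Every minimizer has finite support, with at least $c_dn$ points.*

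*Proof.* *Step 1: relaxation.* Consider countably many noninteracting copies of $\mathbb R^d$. The nodes are the pairs $(l,i)\in\mathbb N\times\mathbb Z^d$, and $\widetilde W_{(l,i)}$ acts as $W_i^0$ on the $l$th summand of $\bigoplus_lL^2(\mathbb R^d)$.

Let $\tilde p$ have finite support, and let $R$ be a large integer. Define $\tilde p^R$ on $\mathbb Z^d$ by moving $(l,i)$ to $i+(2lR,0,\dots,0)$. Then
$$\Gamma^0(\tilde p^R)=\widetilde\Gamma(\tilde p)+E_R.$$
Here $\widetilde\Gamma(\tilde p)$ is block diagonal, with one block for each copy. The entries of $E_R$ join cells from different copies, at distances between $R$ and $CR$. By Lemma 3.6(c), $\|E_R\|\to0$. Since finitely supported vectors are dense, the relaxed problem also has infimum $F_*$. Equal weights on $n$ different copies give
$$F_*\le n\,\Phi(\|W_0^0\|/n)<\infty.\tag{3.12}$$

*Step 2: a relaxed minimizer.* For each member of a minimizing sequence, list distinct sites $i_1,i_2,\dots$ covering its support, in order of nonincreasing weight. Pass to a subsequence along which each weight $p_{i_s}$ converges, and each difference $i_s-i_{s'}$ is eventually constant or tends to infinity.

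Eventually constant differences define an equivalence relation on the indices $s$. Place each class in its own copy, with its eventual relative positions and limiting weights. This defines $\tilde p$, of total mass at most one.

The weights after the first $N$ are at most $1/N$. By Lemma 3.6(b), their Gramian has norm at most $CN^{2/d-1}$. By Lemma 3.6(c), the block operator of the first $N$ sites converges in norm to its relaxed counterpart. Letting $N\to\infty$ shows that each $\mu_k$ converges, and $F(\widetilde W(\tilde p))=F_*$.

The mass of $\tilde p$ is one, since otherwise normalizing would give a value below $F_*$. Hence $\tilde p$ is a relaxed minimizer. For fixed $z$, Lemma 3.6(c) implies that $\langle\widetilde W_{(l,i)}z,z\rangle\to0$ as $(l,i)$ leaves every finite set. By (3.4), $\tilde p$ has finite support.

*Step 3: binding.* Suppose that $\tilde p$ occupies at least two copies. Choose leading eigenfunctions $\phi_1,\dots,\phi_n$ of $\widetilde\Gamma(\tilde p)$, each in a single block, with $\phi_1\ge0$. Then $\langle E_R\phi_k,\phi_k\rangle=0$. By (3.3) and Lemma 3.7,
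$$|\langle E_R\phi_k,\phi_{k'}\rangle|\le C\int_0^\infty R^{-d}\theta(t/R^2)\,t^{-d/2}dt\le CR^{2-2d}.$$
On the other hand, the kernels joining different copies are nonnegative, and they are at least $cR^{-d}$ on $[R^2,3R^2]$. Some component of $E_R\phi_1$ is therefore at least $cR^{-d}$ on $[R^2,2R^2]$. Hence $\|E_R\phi_1\|^2\ge cR^{2-2d}$, and Lemma 3.2 gives
$$F(W^0(\tilde p^R))\le F_*+CR^{4-4d}-cR^{2-2d}<F_*$$
for large $R$. This is impossible.

Thus $\tilde p$ occupies one copy. The translated sequence converges pointwise to a probability vector, and hence in $\ell^1$. Applying this to a constant sequence shows that every minimizer has finite support.

*Step 4: the number of cells.* Let a minimizer have $N$ cells, and let $\bar\mu$ be the geometric mean of its $n$ leading eigenvalues. By (3.12), $n\bar\mu\ge\|W_0^0\|$. For AECS, this uses the fact that the geometric mean dominates the harmonic mean.

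Put $\tau_s=\sum_{k>s}\mu_k(W^0_0)$. Choose $s=s(d)$ with $2\sqrt{\tau_0\tau_s}<\|W_0^0\|$. The Gramian is the sum of an operator of rank at most $Ns$ and a nonnegative operator of trace $\tau_s$. If $Ns\le n/2$, Weyl's inequality gives $\sum_{k>n/2}\mu_k\le\tau_s$. For $0<\eta\le1$, the arithmetic-geometric mean inequality then gives
$$n\bar\mu\le\eta\sum_{k\le n/2}\mu_k+\eta^{-1}\sum_{n/2<k\le n}\mu_k\le\eta\tau_0+\eta^{-1}\tau_s.$$
Optimizing in $\eta$ yields $n\bar\mu\le2\sqrt{\tau_0\tau_s}$, a contradiction. Hence $N>n/(2s)$. ∎

**Theorem 3.9.** *Let $d\ge3$, and suppose that Assumption 3.1 holds. There is $L<\infty$ such that, for all sufficiently small $h$, every VCS or AECS $p$ satisfies*
$$\operatorname{diam}(\operatorname{supp}\nu_p)\le Lh,\qquad|\operatorname{supp}p|\ge c_dn .$$
*Every sequence of scores with $h\to0$ has a subsequence that converges in $\ell^1$, after lattice translations, to a minimizer of (3.11).*

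*Proof.* Any finitely supported vector can be translated into $I_h$ for small $h$. By Lemma 3.6(a), scores therefore form a minimizing sequence for (3.11). Proposition 3.8 gives the convergence statement, and with it the lower bound on the support.

Suppose that the diameters of $\operatorname{supp}p$ are unbounded along a sequence $h\to0$. Translate the domain together with the weights. Along a subsequence, $p\to\bar p$ in $\ell^1$, and there are $j\in\operatorname{supp}p$ with $|j|\to\infty$. Then $W(p)\to W^0(\bar p)$ in norm, so the eigenvectors $z_k=W(p)z_k/\mu_k$, $k\le n$, form a precompact set. By Lemma 3.6(a) and (c), $\langle W_jz_k,z_k\rangle\to0$. This contradicts (3.4). ∎

### 3.4. Location of VCS and AECS

We now identify the point at which the scores condense.

**Definition 3.10.** Let $x\in\Omega$. For $d\ge3$, put
$$\mathcal R_\Omega(x)=\int_0^\infty\big[(4\pi t)^{-d}-G_\Omega(t,x,x)^2\big]dt.$$
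For $d=2$, put $q^x(t)=4\pi t\,G_\Omega(t,x,x)$ and $\sigma^x(u,v)=q^x(e^u+e^v)$. Let $b_\Omega(x)$ be the unique number $b$ for which $K_{\sigma^x}\psi=\psi$ has a solution of the form
$$\psi(u)=(b-u)\mathbf 1_{u<0}+w(u),\qquad e^{|u|/8}w\in L^2(\mathbb R).\tag{3.13}$$
Then put $\mathcal R_\Omega(x)=e^{-b_\Omega(x)}$.

The function $\mathcal R_\Omega$ is well defined and continuous. This follows from (2.1) for $d\ge3$, and from Lemma A.1 for $d=2$.

**Theorem 3.11.** *Let $d\ge2$, and suppose that Assumption 3.1 holds. If $p^h$ are scores, every weak limit point of $\nu_{p^h}$ as $h\to0$ is a Dirac mass at a minimizer of $\mathcal R_\Omega$ on $\overline\omega$.*

*Proof.* See Appendix A. ∎

**Remark 3.12.** For $d\ge3$, the leading boundary correction to $\operatorname{tr}W_j$ is proportional to the Robin function $\int_0^\infty(G_0-G_\Omega)(t,x,x)\,dt$, which governs many concentration problems [1]. For the leading eigenvalues, the first and second orders of perturbation theory have the same size. Their sum replaces $G_0-G_\Omega$ by $G_0^2-G_\Omega^2$.

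### 3.5. Uniqueness of the limit for convex domains

**Theorem 3.13.** *Let $d\ge3$, and let $\Omega$ be bounded, open and convex. Then $\mathcal R_\Omega$ is strictly convex and has a unique minimizer $x_\Omega$. If Assumption 3.1 holds and $x_\Omega\in\omega$, then $\nu_{p^h}\to\delta_{x_\Omega}$ for every $n$ and every choice of VCS or AECS $p^h$.*

*Proof.* Let $B$ be $\sqrt2$ times a standard Brownian bridge on $[0,1]$. Then
$$q(s,x):=(4\pi s^2)^{d/2}G_\Omega(s^2,x,x)=\mathbb P(B\in\mathcal C(s,x)),$$
where $\mathcal C(s,x)$ is the open convex set of paths $\gamma$ such that $x+s\gamma$ stays in $\Omega$.

Let $(s,x)=\lambda(s_0,x_0)+(1-\lambda)(s_1,x_1)$ with $0<\lambda<1$, and put $\vartheta=\lambda s_0/s$. Convexity of $\Omega$ gives
$$\vartheta\,\mathcal C(s_0,x_0)+(1-\vartheta)\,\mathcal C(s_1,x_1)\subset\mathcal C(s,x).$$
Gaussian measures are log-concave [2]: the measure of such a Minkowski combination is at least the weighted geometric mean of the two measures. Hence $q$ is quasi-concave.

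The function $q(\cdot,x)$ is continuous and nonincreasing, with limits $1$ and $0$. Therefore $s_\alpha(x)=\sup\{s:q(s,x)>\alpha\}$ is positive, finite and concave in $x$ for $0<\alpha<1$. Fubini's theorem gives
$$\mathcal R_\Omega(x)=\frac{(4\pi)^{-d}}{d-1}\int_0^12\alpha\,s_\alpha(x)^{2-2d}\,d\alpha,$$
so $\mathcal R_\Omega$ is convex.

Suppose that $\mathcal R_\Omega$ is affine on a nontrivial segment. Since $s\mapsto s^{2-2d}$ is decreasing and strictly convex, $s_\alpha$ is constant on the segment for almost every $\alpha$. Then $G_\Omega(t,x,x)$ is constant there for every $t$. Letting $t\to\infty$ shows the same for the first Dirichlet eigenfunction. By analyticity, this eigenfunction is constant on a whole chord of $\Omega$. This is impossible, because it is positive in $\Omega$ and vanishes on the boundary.

Finally, let $\delta=\operatorname{dist}(x,\partial\Omega)$. Comparison with a supporting half-space gives $q(s,x)\le1-e^{-\delta^2/s^2}$, so $\mathcal R_\Omega(x)\ge c\delta^{2-2d}$. Thus the minimum is attained, and Theorem 3.11 completes the proof. ∎

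For example, $x_\Omega$ is the center of $\Omega$ when $\Omega$ is convex and centrally symmetric.

### 3.6. VCS and AECS in dimension one

The restriction $d\ge2$ cannot be removed.

**Proposition 3.14.** *Let $d=1$. There is $n_0=n_0(\Omega,\omega)$ such that, for $n\ge n_0$ and scores $p^h$, no weak limit point of $\nu_{p^h}$ as $h\to0$ is a Dirac mass.*

*Proof.* We use the original variables. Put $V_x=\int_0^\infty G_\Omega(t,x,\cdot)\otimes G_\Omega(t,x,\cdot)\,dt$. The map $x\mapsto G_\Omega(\cdot,x,\cdot)$ is continuous into $L^2((0,\infty)\times\Omega)$, because its inner products are half the Green function. Hence $h^{-1}W_j-V_{hj}\to0$ uniformly in $j$. It follows that every weak limit point minimizes $F(\int V_x\,d\nu(x))$ among probability measures $\nu$ on $\overline\omega$.

Let $\nu$ be uniform on an interval $J\subset\omega$. Let $z$ be a unit vector in the span of the first $n$ Dirichlet eigenfunctions of $J$. For $t\le cn^{-2}$ we have $\|e^{tA}z-z\|\le\sqrt t\,\|z'\|\le\frac12$, so $\|\mathbf 1_Je^{tA}z\|\ge\frac12$. Thus $\mu_n(\int V_x\,d\nu)\ge cn^{-2}$, with $c$ independent of $n$.

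For a Dirac mass we use the fast decay familiar for analytic systems (cf. [12]). The map $t\mapsto G_\Omega(t,x,\cdot)$ is holomorphic for $\operatorname{Re}t>0$, with $L^2$ norm at most $C(\operatorname{Re}t)^{-1/4}e^{-c\operatorname{Re}t}$. On each interval $[2^l,2^{l+1}]$ with $|l|\le N$, replace it by its Taylor polynomial of degree $N$ at the midpoint. Elsewhere, replace it by zero. The resulting operator has rank $O(N^2)$, and the Hilbert–Schmidt error is $O(e^{-cN})$.

Hence $\mu_k(V_x)\le Ce^{-c\sqrt k}$, uniformly in $x$. The geometric and harmonic means of the first $n$ eigenvalues of $V_x$ are therefore at most $Ce^{-c\sqrt n}$. For large $n$, the uniform measure on $J$ is strictly better than every Dirac mass. ∎

## 4. Concluding remarks

For fixed $n$ and cells away from the boundary, VCS and AECS of the heat equation converge, along subsequences, to a point in every dimension $d\ge2$. They select a best location, characterized by $\mathcal R_\Omega$, and do not produce an importance density. This contrasts with the untruncated VCS of a symmetric finite-dimensional discretization, which is uniform.

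Several questions remain. Our thresholds for $h$ come from compactness and are not explicit. In the plane the small parameter is $1/\log(1/h)$, so very fine meshes may be needed. We have not treated cells that approach the boundary, or $n$ growing as $h\to0$. We have also not determined the optimal clusters in (3.11), or proved that $\mathcal R_\Omega$ has a unique minimizer on convex planar domains.

## Appendix A. Proof of Theorem 3.11

By Theorems 3.5 and 3.9, every limit point is $\delta_x$ for some $x\in\overline\omega$. Suppose that $\mathcal R_\Omega(y)<\mathcal R_\Omega(x)$ for some $y\in\omega$. We show that translating the score toward $y$ decreases $F$ for small $h$. This contradiction, together with the continuity of $\mathcal R_\Omega$, proves the theorem.

### A.1. The plane

Let $\mathcal X=\{w:e^{|u|/8}w\in L^2(\mathbb R)\}$. We use Krein's index theorem [8]: if $g\in L^1(\mathbb R)$ and $1-\hat g$ has no real zero, then the compression of $f\mapsto f-g*f$ to $L^2$ of a half-line is Fredholm, and its index is, up to sign, the winding number of $1-\hat g$.

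**Lemma A.1.** *Let $\sigma:\mathbb R^2\to[0,1]$ be measurable and symmetric, with*
$$1-\sigma(u,v)\le C_0(e^u+e^v),\qquad\sigma(u,v)\le C_0(e^{-u}+e^{-v}).$$
*Then $K_\sigma\psi=\psi$ has exactly one solution of the form (3.13). For fixed $C_0$, the pair $(b,w)\in\mathbb R\times\mathcal X$ is continuous under pointwise convergence of $\sigma$.*

*Proof.* Let $\sigma_*=\mathbf 1_{u<0}\mathbf 1_{v<0}$. Considering the four quadrants separately gives
$$m(u-v)|\sigma-\sigma_*|\le Ce^{-(|u|+|v|)/2}.\tag{A.1}$$
Convolution with $m$ fixes affine functions. Hence $I-K_\sigma$ maps both $\mathbf 1_{u<0}$ and $u\mathbf 1_{u<0}$ into $\mathcal X$. It suffices to invert
$$\mathcal T_\sigma:\mathbb R\times\mathcal X\to\mathcal X,\qquad\mathcal T_\sigma(b,w)=(I-K_\sigma)(b\mathbf 1_{u<0}+w).$$

On $\mathcal X$, the operator $I-K_{\sigma_*}$ is the direct sum of an identity and a half-line convolution operator with symbol $1-\operatorname{sech}\pi(\xi-\mathrm i/8)$. The function $1-\operatorname{sech}\pi\zeta$ is even and holomorphic in $|\operatorname{Im}\zeta|\le\frac18$, and tends to $1$ at both ends. Its only zero in this strip is a double zero at the origin. By the argument principle, the symbol has winding number $\pm1$. By (A.1), $K_\sigma-K_{\sigma_*}$ is Hilbert–Schmidt on $\mathcal X$. Thus $\mathcal T_\sigma$ is Fredholm of index $0$ or $2$.

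Suppose that $f=b\mathbf 1_{u<0}+w$ satisfies $K_\sigma f=f$. Identity (3.6) holds for $f$, since the integrals converge absolutely by (A.1) and $w\in L^1\cap L^2$. Hence $f$ is constant, which forces $b=0$ and $w=0$. So $\mathcal T_\sigma$ is injective, has index $0$, and is invertible. Continuity follows from (A.1) and dominated convergence. ∎

By Lemma 2.1, the hypotheses hold for $\sigma^x$, uniformly on compact subsets of $\Omega$. Denote the solution by $\psi^x$, with data $(b_\Omega(x),w^x)$. They also hold for
$$\sigma^-(u,v)=q^0(e^{-u}+e^{-v}),\qquad q^0(t)=4\pi t\,\kappa^0_{jj}(t).$$
Denote this solution by $\psi^-$, with data $(b_0,w^-)$. The number $b_0$ is an absolute constant.

**Lemma A.2.** *For fixed $k$, uniformly in $j\in I_h$,*
$$4\mu_k(W_j)=1-\frac{\pi^4k^2}{2\ell^2}+\frac{\pi^4k^2\,(b_0+b_\Omega(hj))}{\ell^3}+o(\ell^{-3}).$$

*Proof.* Put $x=hj$, $\xi=k\pi/(\ell+b_0+b_\Omega(x))$ and $\lambda=\operatorname{sech}\pi\xi$. Define
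$$f(u)=\sin(\xi(u+b_0))\mathbf 1_{(0,\ell)}(u)+\xi w^-(-u)+(-1)^{k-1}\xi w^x(u-\ell).$$
Its norm is of order $\ell^{1/2}$. Let $N=\ell^{1/10}$ and $J_N=\{|u|\le N\}\cup\{|u-\ell|\le N\}$. Call an error *negligible* if its $L^2$ norm is smaller than every power of $1/\ell$. In estimating $(K_{\sigma_j}-\lambda)f$, we may restrict all kernels to $|u-v|\le N/2$ at negligible cost.

Outside $J_N$, the contributions of $w^-$ and $w^x$ are negligible. For $N<u<\ell-N$, (3.7) allows us to replace $\sigma_j$ by $1$, and convolution with $m$ multiplies the sine by $\lambda$. The residual outside $J_N$ is therefore negligible.

In the left and right parts of $J_{2N}$, (3.2) and (2.2) give, respectively,
$$\sigma_j(u,v)=\sigma^-(-u,-v)+O(h^{1/2}),\qquad\sigma_j(u,v)=\sigma^x(u-\ell,v-\ell)+O(h^{1/2}).$$
In these two parts, $f$ equals $\xi\psi^-(-u)$ and $(-1)^{k-1}\xi\psi^x(u-\ell)$, up to a pointwise error $O((\xi N)^3)$ and a negligible error. We now use the equations for $\psi^-$ and $\psi^x$, together with $1-\lambda=O(\xi^2)$, to obtain
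$$\frac{\|(K_{\sigma_j}-\lambda)f\|}{\|f\|}\le C\xi^3N^{7/2}\ell^{-1/2}=o(\ell^{-3}).$$
Thus an eigenvalue of $K_{\sigma_j}$ lies within $o(\ell^{-3})$ of $\lambda$. By Lemma 3.4, it is the $k$th one. Expanding $\lambda$ completes the proof. ∎

For small $h$, the score is a single cell $j$ with $hj\to x$. Choose $j'\in I_h$ with $hj'\to y$. Since $b_\Omega(y)>b_\Omega(x)$, Lemma A.2 gives $\mu_k(W_{j'})>\mu_k(W_j)$ for all $k\le n$ and small $h$. This proves the theorem for $d=2$.

### A.2. Dimension three and higher

By Theorem 3.9, we may assume along a subsequence that $p^h=\bar p^h(\cdot-j_h)$. Here $hj_h\to x$, the support of $\bar p^h$ is a fixed finite set $\Lambda$, and $\bar p^h\to\bar p$.

Put $T_h=\Gamma^0(\bar p^h)$, which converges in norm to $T=\Gamma^0(\bar p)$. Write $\Gamma(p^h)=T_h-E$. The kernel of $E$ is $(\bar p^h_i\bar p^h_j)^{1/2}r_{ij}(t+s)$, where $0\le r_{ij}(t)\le Ch^d\theta(h^2t)$. In particular, $\|E\|_{HS}=O(h^{d-2})$. For fixed $\tau>0$ and $s$,
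$$h^{-d}r_{ij}(\tau h^{-2}+s)\to\rho(\tau):=\rho_0(\tau)-G_\Omega(\tau,x,x),\qquad\rho_0(\tau):=(4\pi\tau)^{-d/2}.$$

*Step 1: matrix elements.* Let $\mu>0$ be an eigenvalue of $T$. Let $P$ be the spectral projection of $T_h$ for the eigenvalues tending to $\mu$, and let $D$ be the restriction of $T_h$ to $\operatorname{ran}P$. Choose an orthonormal eigenbasis $\{\phi^a\}$ of $D$. Along a subsequence, it converges in $L^2$, and also in $L^1$ by Lemma 3.7. Put
$$M_a=\lim_{h\to0}\sum_i(\bar p^h_i)^{1/2}\int_0^\infty\phi^a_i\,dt .$$
The eigenvalue equation and dominated convergence give, for fixed $\tau$ and $s$,
$$h^{-d}\phi_i^a(\tau h^{-2}-s)\to\mu^{-1}M_a\bar p_i^{1/2}\rho_0(\tau),\qquad h^{-d}(E\phi^a)_i(\tau h^{-2})\to M_a\bar p_i^{1/2}\rho(\tau).$$
Moreover, $|E\phi^a(t)|\le Ch^d(1+h^2t)^{-d/2}$. With $\eta=h^{d-1}$, it follows that
$$\eta^{-2}\langle E\phi^a,E\phi^{a'}\rangle\to M_aM_{a'}\int_0^\infty\rho^2\,d\tau.\tag{A.2}$$

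Next,
$$\langle E\phi^a,\phi^{a'}\rangle=\sum_{i,j}(\bar p^h_i\bar p_j^h)^{1/2}\int_0^\infty r_{ij}(t)\,(\phi_j^a*\phi_i^{a'})(t)\,dt .$$
Substitute $t=\tau h^{-2}$ and split the convolution at its midpoint. After multiplication by $h^{-d}$ and weighted summation over $i,j$, each half converges to $\mu^{-1}M_aM_{a'}\rho_0(\tau)$. Lemma 3.7 supplies the integrable majorant $C\theta(\tau)\tau^{-d/2}$. Hence
$$\eta^{-2}\langle E\phi^a,\phi^{a'}\rangle\to2\mu^{-1}M_aM_{a'}\int_0^\infty\rho\rho_0\,d\tau.\tag{A.3}$$

Finally, $\eta^{-1}E\phi^a$ is bounded in $L^2$ and tends to zero uniformly, so it tends to zero weakly. Since $T$ is compact,
$$\|EP\|=O(\eta),\qquad\|PEP\|=O(\eta^2),\qquad\|T_hEP\|=o(\eta).\tag{A.4}$$

*Step 2: eigenvalues.* Since $\|E\|\to0$, the spectral subspace of $T_h-E$ near $\mu$ is the graph of an operator $X:\operatorname{ran}P\to(\operatorname{ran}P)^\perp$ with $\|X\|\to0$. Its invariance reads
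$$(T_h-E)(I+X)=(I+X)Z,\qquad Z=D-PEP-PEX .$$
We have $\|Z-\mu\|\to0$. The component orthogonal to $\operatorname{ran}P$ therefore gives
$$(T_h-\mu)X=(I-P)EP+o(\|X\|).$$
On $(\operatorname{ran}P)^\perp$, the inverse of $T_h-\mu$ is uniformly bounded and equals $-\mu^{-1}+\mu^{-1}(T_h-\mu)^{-1}T_h$. By (A.4), we get $\|X\|=O(\eta)$, and then $X=-\mu^{-1}EP+o(\eta)$. Since $2\rho\rho_0-\rho^2=\rho_0^2-G_\Omega(\cdot,x,x)^2$, (A.2) and (A.3) yield
$$Z=D-PEP+\mu^{-1}PE^2P+o(\eta^2)=D-\eta^2\mu^{-1}\mathcal R_\Omega(x)\,MM^\top+o(\eta^2).$$

Let $Y=I+X^*X=I+O(\eta^2)$. The matrix $YZ$ is symmetric, and hence so is
$$Y^{1/2}ZY^{-1/2}=Z+O(\eta^2\|Z-\mu\|)=Z+o(\eta^2).$$
By Weyl's inequality, the eigenvalues of $\Gamma(p^h)$ near $\mu$ agree, up to $o(\eta^2)$, with those of
$$D-\eta^2\mu^{-1}\mathcal R_\Omega(x)\,MM^\top.\tag{A.5}$$

*Step 3: comparison.* Translate the same pattern $\bar p^h$ to sites whose physical positions tend to $y$. This is feasible for small $h$, because $\omega$ is open. The operator $T_h$, and hence $D$ and $M$, are unchanged. Only $\mathcal R_\Omega(x)$ in (A.5) is replaced by the smaller number $\mathcal R_\Omega(y)$. Therefore none of the first $n$ eigenvalues decreases by more than $o(\eta^2)$.

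The kernel of $T$ is strictly positive on the components in $\operatorname{supp}\bar p$ and vanishes on the others. By the Perron–Frobenius theorem for positive kernels, its largest eigenvalue is simple and has a nonnegative eigenfunction. For this eigenvalue $M\ne0$, so $\mu_1$ increases by at least $c\eta^2$. Hence $F$ strictly decreases for small $h$, which proves the theorem for $d\ge3$. ∎
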